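# Failure of primal-dual interior point QP-free algorithms without linear independence or isolated stationary points

Claude

*Autonomous unpublished manuscript*

## Abstract

The global convergence theory of the Panier-Tits-Herskovits feasible interior point iteration rests on two assumptions: linear independence of the active gradients, and isolatedness of the stationary points. Later QP-free algorithms, such as that of Jian, Zeng, Ma and Zhu, remove the second assumption and keep the first. In this paper, both assumptions are shown to be needed.

First, we construct a $C^\infty$ problem with everywhere independent constraint gradients, and a starting point, for which the older iteration with identity Hessian estimates is bounded and has no KKT accumulation point. Under linear independence and the usual conditions on the Hessian estimates, this cannot happen for affine or concave constraints, or for analytic data.

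Second, with unit initial weights and bounded Hessian estimates, the older iteration converges to a non-optimal vertex of a strictly feasible linear program in three variables, from an open set of starting points.

Third, for any parameter values and any prescribed bound on the Hessian estimates, the algorithm of Jian et al. converges to a non-stationary point of a strictly feasible convex problem in two variables, again from an open set.

**MSC:** 90C30; 90C51; 65K05

**Keywords:** QP-free algorithm; primal-dual interior method; global convergence; constraint qualification; counterexample

## 1 Introduction

The subject of this paper is the inequality constrained problem

$$
\text{(P)}\qquad \min f(x),\quad \text{s.t.}\quad g_j(x)\le 0,\quad j\in I=\{1,\dots,m\}, \tag{1}
$$

where $f,g_j:\mathbb R^n\to\mathbb R$. The methods discussed below reduce equality constraints to this form by the scheme of Mayne and Polak [4]. A feasible point is *stationary* if $\nabla f$ is a linear combination of the active constraint gradients. It is a *KKT point* if $-\nabla f$ is a nonnegative combination of them.

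QP-free methods replace the quadratic subproblem of sequential quadratic programming by a few *systems of linear equations* (SLEs). Panier, Tits and Herskovits [2] proposed a feasible *primal-dual interior point* (PDIP) method of this kind, and Tits et al. [3] extended it to equality constraints. Under the *linear independence constraint qualification* (LICQ), these works show that accumulation points are stationary. To conclude that they are KKT points, they assume in addition that the stationary points are finite in number or isolated.

A number of variants followed, see Refs. [5–8]. The algorithm of Jian, Zeng, Ma and Zhu [1] combines a working set with a separate perturbation for each constraint, and its convergence proof does not use isolatedness. It still uses LICQ on the boundary of the feasible set, although each iteration is well defined without it.

Two questions remain. First, is isolatedness really needed by the iteration of [2, 3], or only by its proof? Second, can LICQ be weakened to the *Mangasarian-Fromovitz constraint qualification* (MFCQ), or at least be dropped for convex problems with a strictly feasible point? One might expect so, since log barrier methods [15] and recent feasible direction type methods [16] reach approximate Fritz John points without LICQ. To our knowledge, neither question has been settled.

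The closest negative results concern other methods. Wächter and Biegler [9] showed that a class of infeasible interior point methods can stall at infeasible points of a nonconvex problem, and Leyffer [10] gave a counterexample for the penalty interior point method. Mascarenhas [11] showed that affine scaling with step size $0.999$ can converge to a non-optimal point of a degenerate linear program. Jamming of feasible direction methods goes back to Wolfe [12].

We call the algorithm of [1] Algorithm A, and the iteration of [2, 3] Algorithm B. Our results are as follows.

(a) Isolatedness is needed. On a $C^\infty$ problem with LICQ everywhere, and from a suitable starting point, Algorithm B with $H_k=E_n$ takes only unit steps, yet *none* of its accumulation points is a KKT point (Theorem 1).

(b) Under LICQ and the usual conditions on $H_k$, isolatedness can be dropped if the active constraints are affine or concave, or if the data are analytic (Theorem 2).

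(c) LICQ is needed by Algorithm B, even in linear programming. With unit initial weights and any bounded $H_k$, including the exact Hessian, an open set of starting points leads to a non-optimal vertex (Theorem 3).

(d) LICQ is needed by Algorithm A. Given its parameters and a bound on $H_k$, it jams from an open set on a convex problem with one redundant constraint. After a vacuous concave constraint is added, it also jams with the second derivative rule for $H_k$ and the equal initial weights used in [1] (Theorem 4).

The proof of (a) borrows two ideas. The spiral is that of the 'Mexican hat' examples, see [13], and the device of prescribing the iterates before the objective appears in [14]. The analytic case of (b) follows the Łojasiewicz argument of [13].

Below, $\|\cdot\|$ is the Euclidean norm, $E_n$ is the identity matrix, $e=(1,\dots,1)^T$, and $s_j=-g_j$ is the slack of constraint $j$.

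## 2 Description of the algorithms

Both algorithms keep a strictly feasible iterate $x^k$, weights $z^k>0$ and a symmetric matrix $H_k$. Functions without an argument are evaluated at $x^k$. Each SLE has the form

$$
\mathrm{SLE}(\zeta,\tau):\qquad H_kd+\sum_j\lambda_j\nabla g_j=-\zeta\nabla f,\qquad \nabla s_j^Td=\tau_j-\frac{\lambda_js_j}{z_j^k}\quad\text{for each } j. \tag{2}
$$

This is system (10) of [1], with right-hand side $-z_j^k\tau_j$ in row $j$. Eliminating $\lambda$ gives

$$
Q_kd=-\zeta\nabla f-\sum_j\frac{z_j^k\tau_j}{s_j}\nabla g_j,\qquad Q_k:=H_k+\sum_j\frac{z_j^k}{s_j}\nabla g_j\nabla g_j^T. \tag{3}
$$

The matrix $H_k$ is always chosen so that $Q_k$ is positive definite. Given a direction $d^k$ and a correction $\tilde d^k$, both algorithms search the arc $x(t)=x^k+td^k+t^2\tilde d^k$ for a point with

$$
f(x(t))\le f(x^k)+\alpha t\nabla f^Td^k,\qquad g_j(x(t))<0,\quad j\in I. \tag{4}
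$$

Their common parameters are $\alpha\in(0,\frac12)$, $\beta,\theta\in(0,1)$ and $\nu>2$.

#### Algorithm A (see [1]; no equality constraints)

*Further parameters:* $r\in(0,1)$, $\xi\in(2,3)$, $M,p>0$, $0<\underline\varepsilon<\overline\varepsilon$, and a tolerance $\epsilon>0$. The initial weights lie in $[\underline\varepsilon,\overline\varepsilon]$.

**Step 1** *Working set.* Let $\lambda'$ be $z^0$ if $k=0$, and $\bar\lambda^{k-1}$ otherwise. Put $\Phi=(\nabla f+\sum_j\lambda'_j\nabla g_j,\ \min\{s,\lambda'\})$, and stop if $\|\Phi\|\le\epsilon$. Only the constraints with $s_j\le\|\Phi\|^r$ enter (2).

**Step 2** *Direction.* Solve $\mathrm{SLE}(1,0)$ for $(\bar d^k,\bar\lambda^k)$. Put

$$
\phi_j=\min\{0,\,Ms_j-\max\{-\bar\lambda_j^k,0\}^p\},\qquad \tau_j=(1-\varphi_k)\frac{|\phi_j|}{z_j^k}+\varphi_k\big(\|\bar d^k\|^\nu+\|\phi\|\big), \tag{5}
$$

where $\varphi_k\in[0,1]$ is given by formula (15) of [1]. Solve $\mathrm{SLE}(1,\tau)$ for $(d^k,\lambda^k)$.

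**Step 3** *Correction.* If (4) holds with $t=1$ and $\tilde d^k=0$, keep $\tilde d^k=0$. Otherwise obtain $\tilde d^k$ from $\mathrm{SLE}(0,\tilde\tau)$ with $\tilde\tau_j=\omega_k/z_j^k+g_j(x^k+d^k)$, where $\omega_k\ge\|d^k\|^\xi$ is given by formula (18) of [1]. If $\|\tilde d^k\|>\|d^k\|$, reset $\tilde d^k=0$.

**Step 4** *Update.* Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ satisfying (4). Set $x^{k+1}=x(t_k)$ and $z_j^{k+1}=\min\{\max\{\|d^k\|^2+\underline\varepsilon,\lambda_j^k\},\overline\varepsilon\}$.

#### Algorithm B (see [2, 3]; no equality constraints)

*Further parameters:* $0<z_{\min}\le z_{\max}$. The initial weights lie in $(0,z_{\max}]$, and all constraints enter (2).

**Step 1** *Direction.* Solve $\mathrm{SLE}(1,0)$ for $(\bar d^k,\bar\lambda^k)$, and stop if $\bar d^k=0$. Let $(d^k,\lambda^k)$ solve $\mathrm{SLE}(1,\mu_ke)$, where $\mu_k$ is the largest number in $(0,\|\bar d^k\|^\nu]$ for which $\nabla f^Td^k\le\theta\nabla f^T\bar d^k$.

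**Step 2** *Correction.* Put $J_k=\{j:\lambda_j^k\le-s_j\}$. If $J_k\ne\emptyset$, set $\tilde d^k=0$. Otherwise compute a correction with $\|\tilde d^k\|\le\|d^k\|$.

**Step 3** *Arc search.* Set $x^{k+1}=x(t_k)$, where $t_k$ is the largest $t\in\{1,\beta,\beta^2,\dots\}$ satisfying (4) and

$$
s_j(x(t))\ge s_j(x^k),\quad j\in J_k. \tag{6}
$$

**Step 4** *Weights.* If $J_k\ne\emptyset$, set $z^{k+1}=z^0$. Otherwise choose each $z_j^{k+1}$ between $\min\{z_{\min},\|d^k\|^2\}$ and $z_{\max}$.

**Remark 1** (Explanation for the unspecified rules) Our results hold for every choice of $\varphi_k$ and $\omega_k$ within the stated ranges. They also hold for every correction and weight update of Algorithm B in the case $J_k=\emptyset$, a case that never occurs in our examples. The particular formulas of [1–3] are therefore not needed.

The positive result uses the following standard hypotheses.

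**H1** The functions $f$ and $g_j$ are continuously differentiable.

**H2** The sequence $\{H_k\}$ is bounded, and $Q_k\succeq aE_n$ for some $a>0$ and all $k$.

## 3 Analysis of global convergence without isolated stationary points

A constraint with a negative multiplier repels the iterates to first order. Our first example cancels this effect by the curvature of the constraint.

**Theorem 1** *Let the parameters and initial weights of Algorithm B be given, with $m=2$. For $x=(w,y)\in\mathbb R^2\times\mathbb R^2$, put*

$$
g_j(x)=q_j(w)-y_j,\qquad q_j(w)=(\|w\|^2-1)\big(\tfrac12+(-1)^jw_1\big),\quad j=1,2.
$$

*There exist $f\in C^\infty(\mathbb R^4)$ and a strictly feasible $x^0$ such that Algorithm B with $H_k=E_4$ generates an infinite bounded sequence with $t_k\equiv1$. Its accumulation points form the circle $\{\|w\|=1,\ y=0\}$, and none of them is a KKT point.*

*Proof* Write $z=z^0$. The gradients of $g_1$ and $g_2$ are independent everywhere. The proof has four steps.

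Step A: Prescribe the iterates. For large $\psi$, put

$$
w(\psi)=(1+1/\psi)(\cos\psi,\sin\psi),\qquad h=e^{-\psi},\qquad \psi^+=\psi+h.
$$

Then $w'=V(w)$, where $V(w)=(-w_2,w_1)-(\|w\|-1)^2w/\|w\|$. Let $K_j=\frac12V^T\nabla^2q_jV$. At the point of the unit circle with angle $\psi$, $K_j$ equals $\kappa_j(\psi):=\frac12+(-1)^j\cos\psi$. Note that $\max_j\kappa_j\ge\frac12$.

Each $\kappa_j$ is less than $-\frac14$ on an open arc. So there are smooth $2\pi$-periodic functions $S_j\ge8z_j$ with $S_j'\ge3S_j$ wherever $\kappa_j\ge-\frac14$. Define

$$
\sigma_j(\psi)=h^2S_j(\psi),\qquad X(\psi)=\big(w(\psi),\ q(w(\psi))+\sigma(\psi)\big),\qquad d(\psi)=X(\psi^+)-X(\psi).
$$

The slacks at $X(\psi)$ are the $\sigma_j(\psi)>0$, and $\sigma_j'>0$ wherever $\kappa_j\ge-\frac14$. Also $\|X'\|\ge1$.

Write $O_\infty(h^c)$ for $h^c$ times a function that is bounded for large $\psi$, together with each of its derivatives. Taylor's formula with integral remainder gives

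$$
d=hX'+O_\infty(h^2),\qquad \nabla s_j(X)^Td=h^2K_j(w(\psi))+O_\infty(h^3). \tag{7}
$$

Step B: Compute the gradient that produces these iterates. Let $N=(\nabla g_1,\nabla g_2)$ at $X(\psi)$, so that $N^TN\succeq E_2$. The direction given by $\mathrm{SLE}(0,e)$ at this point is

$$
u=-N\big(N^TN+\operatorname{diag}(\sigma_j/z_j)\big)^{-1}e=O_\infty(1).
$$

Consider the scalar equation $\mu=\|d-\mu u\|^\nu$. With $\mu=h^\nu\hat\mu$ it reads $\hat\mu=\|d/h-h^{\nu-1}\hat\mu u\|^\nu$. For large $\psi$, the right side is a contraction on a fixed interval containing the values of $\|X'\|^\nu$ in its interior. Hence there is a positive solution, and implicit differentiation shows that $\mu=O_\infty(h^\nu)$. With $c=\min\{1,\nu-2\}>0$, define

$$
\lambda_j(\psi)=\frac{z_j(\mu-\nabla s_j^Td)}{\sigma_j}=-\frac{z_jK_j}{S_j}+O_\infty(h^c),\qquad G(\psi)=-d-N\lambda. \tag{8}
$$

If $\nabla f(X(\psi))=G(\psi)$, then $(d,\lambda)$ solves $\mathrm{SLE}(1,\mu e)$ at $X(\psi)$. In that case $\bar d=d-\mu u$ and $\mu=\|\bar d\|^\nu$.

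Step C: Construct $f$. Choose $\Lambda_j\in C^\infty(\mathbb R^2)$ equal to $-z_jK_j(w)/S_j(\arg w)$ for $\|w\|\ge\frac12$, and put $f_0=\sum_j\Lambda_j(w)s_j(x)$. By (7) and (8),

$$
D(\psi):=G(\psi)-\nabla f_0(X(\psi))=O_\infty(h^c),\qquad P(\psi):=-\int_\psi^\infty D^TX'=O_\infty(h^c).
$$

Fix a large $\psi_*$. Consider the strip of points $w=\varrho(\cos\psi,\sin\psi)$ with $\psi>\psi_*$, $\varrho>1$ and $|(\varrho-1)^{-1}-\psi|<1$. On this strip, $\psi$ is a single-valued smooth function of $w$.

Let $\chi$ be smooth, supported in $(-1,1)$ and equal to one near $0$. Let $\chi_0$ be smooth, zero below $\psi_*+1$ and one above $\psi_*+2$. For $w$ in the strip, put

$$
f_1(x)=\chi\big((\varrho-1)^{-1}-\psi\big)\,\chi_0(\psi)\,\big[P(\psi)+D(\psi)^T(x-X(\psi))\big],
$$

and put $f_1=0$ elsewhere. On bounded sets, every derivative of $f_1$ is at most a polynomial in $\psi$ times $e^{-c\psi}$. It therefore vanishes faster than any power of $\varrho-1$. So $f_1$ is $C^\infty$, and all its derivatives vanish where $\|w\|=1$.

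Since $P'=D^TX'$, we have $\nabla f_1(X(\psi))=D(\psi)$ for $\psi>\psi_*+2$. Thus $f=f_0+f_1$ satisfies $\nabla f(X(\psi))=G(\psi)$ for these $\psi$.

Step D: Run the algorithm. Suppose that $x^k=X(\psi)$ with $\psi$ large, and $z^k=z$. We have $\nabla f^T(d-\bar d)=O(h^\nu)$ and $-\nabla f^T\bar d\ge\|\bar d\|^2\ge h^2/2$. As $\nu>2$, Step 1 chooses $\mu_k=\mu$ and $d^k=d$.

One of the $\kappa_j(\psi)$ is at least $\frac12$, so (8) gives $J_k\neq\emptyset$. Hence $\tilde d^k=0$ and $z^{k+1}=z$. If $j\in J_k$, then $\lambda_j<0$, so $\kappa_j(\psi)\ge-o(1)$. Then $\sigma_j$ increases on $[\psi,\psi^+]$, and (6) holds with $t=1$.

Next, $G^TX'=-h\|X'\|^2+O(h^2)$, because $\nabla g_j^TX'=-\sigma_j'=O(h^2)$. Together with (7) and (8), this gives

$$
f(X(\psi^+))-f(X(\psi))=-h^2\big(\|X'\|^2+o(1)\big),\qquad G^Td=-h^2\Big(\|X'\|^2+\sum_j\frac{z_jK_j^2}{S_j}+o(1)\Big).
$$

Here $|K_j|\le2$ and $S_j\ge8z_j$, so the sum is at most $1\le\|X'\|^2$. Since $\alpha<\frac12$, (4) holds with $t=1$. Thus $x^{k+1}=X(\psi^+)$.

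Start from $x^0=X(\psi_0)$ with $\psi_0$ large. Then $\psi_{k+1}=\psi_k+e^{-\psi_k}$ tends to infinity with increments tending to zero, so the accumulation set is the stated circle. On it, $\nabla f=-\sum_j\Lambda_j\nabla g_j$. The unique multipliers are therefore $\Lambda_j=-z_j\kappa_j/S_j$, and at least one of them is negative. □

The example combines curved constraints with a non-analytic objective. We now show that both features are necessary. In the next two lemmas, Algorithm B generates an infinite sequence, H1 and H2 hold, and $x^*$ is an accumulation point at which LICQ holds. The active set at $x^*$ is denoted by $I_*$. By (3), (4) and Step 1,

$$
f(x^k)-f(x^{k+1})\ge\alpha\theta t_k\Delta_k,\qquad \Delta_k:=-\nabla f^T\bar d^k=(\bar d^k)^TQ_k\bar d^k\ge a\|\bar d^k\|^2. \tag{12}
$$

In particular, $f(x^k)$ decreases strictly to $f(x^*)$, and $\sum_kt_k\|\bar d^k\|^2<\infty$.

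**Lemma 1** *There are a ball $U$ centered at $x^*$ and a constant $C$ such that, whenever $x^k\in U$,*

$$
\|\bar d^k\|\le C,\qquad \|d^k\|\le C\|\bar d^k\|,\qquad \|\lambda^k\|\le C,\qquad \mu_k\ge\|\bar d^k\|^\nu/C.
$$

*If $x^k\to x^*$ and $\bar d^k\to0$ along a subsequence, then $x^*$ is stationary, and $\lambda^k$ tends to its unique multiplier vector along that subsequence.*

*Proof* Choose $U$ so that the gradients indexed by $I_*$ are uniformly independent on it, and the other slacks are bounded away from zero. Then $\bar d^k$ is bounded by H2.

Write $d^k=\bar d^k+\mu_ku$, where $u$ is the direction given by $\mathrm{SLE}(0,e)$. There is a uniformly bounded vector $\pi$ with $\nabla g_j^T\pi=-1$ for $j\in I_*$. By (3),

$$
Q_k(u-\pi)=-H_k\pi-\sum_{j\notin I_*}\frac{z_j^k}{s_j}(1+\nabla g_j^T\pi)\nabla g_j.
$$

So $u$ is bounded. This gives the bound on $d^k$. It also gives $\mu_k\ge\min\{\|\bar d^k\|^\nu,c\Delta_k\}$ for some $c>0$, and hence the bound on $\mu_k$.

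For $j\notin I_*$, (2) gives $\lambda_j^k=O(\|\bar d^k\|)$. The remaining claims follow from the first equation of (2) and LICQ. □

**Lemma 2** *Suppose that $x^*$ is not a KKT point. Then $U$ can be chosen so that $d^k\to0$ along the indices with $x^k\in U$. Moreover, there are $j\in I_*$ and $\gamma>0$ such that $\lambda_j^k\le-\gamma$ and $j\in J_k$ for all large such $k$.*

*Proof* First, the weights are bounded away from zero near $x^*$. Otherwise, Step 4 yields a subsequence with $x^k\to x^*$, $J_{k-1}=\emptyset$ and $d^{k-1}\to0$. Then $x^{k-1}\to x^*$, and $\bar d^{k-1}\to0$ by Step 1 and H2. By Lemma 1, $\lambda^{k-1}$ tends to the multiplier vector of $x^*$. This vector is nonnegative because $J_{k-1}=\emptyset$, a contradiction. Shrink $U$ accordingly.

Second, fix $\delta>0$ and suppose that $x^k\in U$ and $\|\bar d^k\|\ge\delta$. Uniformly in such $k$,

$$
s_j(x(t))=(1-t\lambda_j^k/z_j^k)s_j+t\mu_k+o(t),\qquad f(x(t))=f(x^k)+t\nabla f^Td^k+o(t).
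$$

Here $\lambda_j^k/z_j^k$ is bounded, $\mu_k\ge\delta^\nu/C$ and $\nabla f^Td^k\le-\theta a\delta^2$. So (4) and (6) hold for all $t$ below a threshold depending only on $\delta$. By (12), there are only finitely many such $k$. Thus $\bar d^k\to0$ and $d^k\to0$ along the indices with $x^k\in U$.

By Lemma 1, $x^*$ is stationary, so it has a negative multiplier $\lambda_j^*$ with $j\in I_*$. Take $\gamma=-\lambda_j^*/2$, and shrink $U$ once more. □

**Theorem 2** *Suppose that H1 and H2 hold, that Algorithm B generates an infinite sequence, and that LICQ holds at an accumulation point $x^*$. Then $x^*$ is a KKT point in each of the following cases:*

(i) *the constraints active at $x^*$ are concave (for example, affine) near $x^*$;*

(ii) *$f$ and the $g_j$ are real analytic near $x^*$. In this case, $x^k\to x^*$.*

*Proof* (i) Suppose not, and take $U$, $j$ and $\gamma$ from Lemma 2. Let $k$ be large with $x^k\in U$. Put $s^k=s_j(x^k)$ and $b_k=\mu_k+\gamma s^k/z_{\max}$.

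By (2), $\nabla s_j^Td^k\ge b_k$. Hence $s^k$ and $s^{k+1}$ tend to zero along these indices. Since $\tilde d^k=0$ and $s_j$ is convex, $s^{k+1}\ge s^k+t_kb_k$. Also $s^k+b_k\le(1+z_{\max}/\gamma)b_k$. By Lemma 1, there are $c,c'>0$ with

$$
(s^{k+1})^{1/\nu}-(s^k)^{1/\nu}\ge\frac{t_kb_k}{\nu}(s^k+b_k)^{1/\nu-1}\ge ct_k\mu_k^{1/\nu}\ge c'\|x^{k+1}-x^k\|.
$$

Choose a large $k_0$ with $x^{k_0}$ close to $x^*$. As long as $x^{k_0},\dots,x^k$ lie in $U$, summation gives $\|x^{k+1}-x^{k_0}\|\le(s^{k+1})^{1/\nu}/c'$, which is arbitrarily small. So the iterates never leave $U$. But then $s^k$ is positive, increasing and convergent to zero, which is impossible.

(ii) By LICQ, there are local analytic coordinates $(w,s_{I_*})$ centered at $x^*$. Let $F(w,y)$ be the objective in these coordinates after the substitution $s_j=y_j^2$. The Łojasiewicz inequality [17] states that $|F-F(0)|^\vartheta\le C\|\nabla F\|$ near $0$, for some $\vartheta\in(0,1)$.

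From $\mathrm{SLE}(1,0)$, we have $\partial_wf=O(\|\bar d^k\|)$ and $\partial_{s_j}f=\bar\lambda_j^k+O(\|\bar d^k\|)$ for $j\in I_*$. Moreover,

$$
\sum_js_j(\bar\lambda_j^k)^2/z_j^k=\Delta_k-(\bar d^k)^TH_k\bar d^k=O(\Delta_k).
$$

Hence $\|\nabla F\|^2=O(\Delta_k)$ at iterates near $x^*$.

Put $\hat f_k=f(x^k)-f(x^*)$. By Lemma 1 and (12), at such iterates and with suitable constants,

$$
\|x^{k+1}-x^k\|\le C_1t_k\sqrt{\Delta_k}\le C_2\frac{\hat f_k-\hat f_{k+1}}{\hat f_k^{\vartheta}}\le C_3\big(\hat f_k^{1-\vartheta}-\hat f_{k+1}^{1-\vartheta}\big).
$$

Summing from an iterate close to $x^*$ shows that the sequence stays near $x^*$ and has finite length. So $x^k\to x^*$. If $x^*$ were not a KKT point, Lemma 2 and (6) would make an active slack eventually nondecreasing, although it is positive and tends to zero. □

## 4 Analysis of global convergence without linear independence

### 4.1 Algorithm B on a linear program

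For small $\eta>0$, put $\rho=1-\eta^2$ and

$$
c_1=1+\eta-\frac\rho{10},\qquad c_2=1+\frac1\eta-\rho\Big(\frac1\eta+\frac{21}{20}\Big),\qquad c_3=1-\rho^{1/\nu}.
$$

Then $c_1>0$, $c_3\in(0,1)$ and $c_2=-\frac1{20}+O(\eta)<0$. Consider the linear program

$$
\min c^Tx,\quad\text{s.t.}\quad s(x):=(\eta x_1,\ x_2/\eta,\ x_1+x_2,\ x_3,\ 1-x_1-x_2-x_3)\ge0. \tag{13}
$$

Its feasible set is the standard simplex in $\mathbb R^3$, and the third constraint is redundant. The unique solution $(0,1,0)$ satisfies LICQ and strict complementarity. The only stationary points are the four vertices.

Near the origin, the rescaled iterates will be governed by a map $y'=T_\eta(y)$, defined for $y\in(0,\infty)^2$ by the linear equations

$$
\frac{\eta y_1'-1}{y_1}+R=\frac1{10},\qquad y_2'=y_2+\eta\Big(1+\Big(\frac{21}{20}-R\Big)y_2\Big),\qquad R=\frac{y_1'+y_2'-1}{y_1+y_2}. \tag{14}
$$

These are uniquely solvable for $\eta\ge0$, and the solution is smooth in $(y,\eta)$, including at $\eta=0$.

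**Lemma 3** *For all sufficiently small $\eta>0$, there is a compact set $\Gamma\subset(0,\infty)^2$ with nonempty interior such that $T_\eta(\Gamma)\subset\operatorname{int}\Gamma$.*

*Proof* At $\eta=0$, we have $R=\frac1{10}+1/y_1$, $y_2'=y_2$ and

$$
y_1'=2-\frac9{10}y_2+\frac{y_1}{10}+\frac{y_2}{y_1}. \tag{15}
$$

For $y_2$ near $3$, let $p_\pm$ be the two distinct positive numbers with

$$
p_++p_-=9y_2-20,\qquad p_+p_-=\frac{10}{11}y_2.
$$

Substitution shows that (15) interchanges $p_+$ and $p_-$. At $y_2=3$, the multiplier of this cycle is

$$
\Big(\frac1{10}-\frac3{p_+^2}\Big)\Big(\frac1{10}-\frac3{p_-^2}\Big)=\frac{36}{25}-\frac{11}{100}\cdot\frac{(p_++p_-)^2}{p_+p_-}=-\frac{1609}{3000}. \tag{16}
$$

Near $(p_+,3)$, write $T_\eta^2(y)=(P(y,\eta),\ y_2+\eta D(y,\eta))$ with $P$ and $D$ smooth. Subscripts will denote partial derivatives in $y$. Along the family of cycles, (14) gives

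$$
D\big((p_+,y_2),0\big)=2+\frac{19}{10}y_2-y_2\Big(\frac1{p_+}+\frac1{p_-}\Big)=24-8y_2.
$$

So $P=y_1$ and $D=0$ at $y=(p_+,3)$, $\eta=0$. At this point, $P_1$ equals (16). Differentiating along the family gives $D_2+D_1P_2/(1-P_1)=-8$.

The Jacobian of $(P-y_1,D)$ is therefore nonsingular. By the implicit function theorem, $T_\eta^2$ has a nearby fixed point for small $\eta$. Let $B$ be the Jacobian of $T_\eta^2$ there. Its eigenvalues are real and tend to (16) and to $1$ as $\eta\to0$. Also,

$$
\det(E_2-B)=-\eta\big((1-P_1)D_2+D_1P_2\big)=\eta\big(8(1-P_1)+o(1)\big)>0.
$$

So the second eigenvalue is less than one, and both lie in $(-1,1)$.

In a suitable norm, a small closed ball $\Gamma_1$ about the fixed point satisfies $T_\eta^2(\Gamma_1)\subset\operatorname{int}\Gamma_1$. Choose a compact neighborhood $\Gamma_2\subset(0,\infty)^2$ of $T_\eta(\Gamma_1)$ with $T_\eta(\Gamma_2)\subset\operatorname{int}\Gamma_1$, and take $\Gamma=\Gamma_1\cup\Gamma_2$. □

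**Theorem 3** *Let $z^0=e$, let the other parameters of Algorithm B be arbitrary, and let $\eta>0$ be sufficiently small. For every $C\ge0$, there is a nonempty open set of strictly feasible points of (13) with the following property. From any of these points, and for any symmetric matrices with $\|H_k\|\le C$, Algorithm B takes unit steps and converges to the non-optimal vertex $0$.*

*Proof* Fix $\eta$ and $\Gamma$ as in Lemma 3. Put

$$
\ell(x)=(c_3x_3)^\nu/\rho,\qquad y(x)=(x_1,x_2)/\ell(x),\qquad \Omega=\{x:\ 0<x_3<\delta,\ y(x)\in\operatorname{int}\Gamma\}.
$$

Let $x^k=x\in\Omega$ and $z^k=e$. All estimates below are uniform as $\delta\to0$.

The first four constraints contribute a block diagonal matrix to $Q_k$. Its first block is $1/\ell$ times a $2\times2$ matrix that is bounded and uniformly positive definite for $y\in\Gamma$. Its second block is $1/x_3$. The rest of $Q_k$ is bounded. Thus $Q_k$ is positive definite and $\|Q_k^{-1}\|=O(x_3)$.

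For $\mu=O(\ell)$, the right side of (3) with $\zeta=1$ and $\tau=\mu e$ is bounded, and its third component is $-c_3+o(1)$. So the direction given by $\mathrm{SLE}(1,\mu e)$ satisfies

$$
d_1=O(\ell),\qquad d_2=O(\ell),\qquad d_3=-c_3x_3(1+o(1)). \tag{17}
$$

Taking $\mu=0$ gives $\|\bar d^k\|^\nu=\rho\ell(1+o(1))$. Taking $\mu=\|\bar d^k\|^\nu$ gives $c^Td=(1+o(1))c^T\bar d^k$. Hence $\mu_k=\|\bar d^k\|^\nu$.

Define $y'$ by $x_i+d_i^k=\rho\ell y_i'$ for $i=1,2$. The first three slacks are linear functions of $(x_1,x_2)$. For these, the second equation of (2) gives

$$
\lambda_j^k=1-\rho\,\frac{s_j(y')-1}{s_j(y)}+o(1),\quad j=1,2,3.
$$

Since $H_kd^k$ and $\lambda_5^k$ are $o(1)$, the first equation of (2) gives

$$
\eta\lambda_1^k+\lambda_3^k=c_1+o(1),\qquad \lambda_2^k/\eta+\lambda_3^k=c_2+o(1). \tag{18}
$$

By the definition of $c_1$ and $c_2$, these are equations (14) up to $o(1)$. So $y'=T_\eta(y)+o(1)$. By (17), $\ell(x+d^k)=\rho\ell(x)(1+o(1))$. Hence $y(x+d^k)=T_\eta(y)+o(1)$, and $x+d^k\in\Omega$ if $\delta$ is small.

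As $c_2<0$, (18) shows that $\min\{\lambda_2^k,\lambda_3^k\}$ is below a negative constant. Therefore $J_k\ne\emptyset$, $\tilde d^k=0$ and $z^{k+1}=e$. The problem is linear, so (4) holds with $t=1$. Condition (6) holds too, because $\lambda_j^k<0$ implies $\nabla s_j^Td^k>0$.

By induction, the iterates stay in $\Omega$, and $x_3^{k+1}\le(1-c_3/2)x_3^k$. Thus $x^k\to0$. □

**Remark 2** (Analysis for the example) At every iteration, the second or the third constraint has a negative multiplier, and its slack grows. The two constraints take turns, and each loses more in one step than it gained in the other. Problem (13) is affine and analytic, and its stationary points are isolated. So LICQ cannot be replaced by MFCQ or by a constant rank condition, either in Theorem 2 or in the convergence theorem under isolatedness.

### 4.2 Algorithm A on a convex problem

Algorithm A reacts to a negative multiplier much more strongly, through the vector $\phi$ in (5). The next example turns this reaction against it.

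Let the parameters and initial weights be given, and let $C\ge1$. Put

$$
\eta=\frac{\beta^2}{125},\qquad z_*=\min_jz_j^0,\qquad W=\frac{1300\,C}{\eta z_*}.
$$

For $x=(u,v)\in\mathbb R^2$, consider

$$
\min u+v,\quad\text{s.t.}\quad g_1=W(u^2-v)\le0,\quad g_2=3W\big((1-\eta)u^2-v\big)\le0. \tag{19}
$$

This convex problem is strictly feasible, and its second constraint is redundant. LICQ holds at every feasible point except the origin. The unique solution $(-\frac12,\frac14)$ satisfies strict complementarity and second order sufficiency. The origin is not even stationary.

We treat (19) together with its variant containing the vacuous constraint

$$
g_3=-(4-3\eta)Wu^2-\tfrac14\le0. \tag{20}
$$

Terms involving $g_3$ are to be omitted when it is absent. Put $\sigma_1=v-u^2$, $\sigma_2=v-(1-\eta)u^2$ and

$$
\Omega=\{(u,v):\ 0<u<u_0,\ 0<\sigma_1<5\eta u^2\}.
$$

**Lemma 4** *Let $\epsilon<\frac14$, and let $u_0$ be sufficiently small. Suppose that $x^k=(u,v)\in\Omega$, $z_j^k\in[z_*,\overline\varepsilon]$ and $\|H_k\|\le C$. Then Algorithm A does not stop, and all constraints are in the working set. Moreover:*

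(i) *$d^k=(d_u,d_v)$ satisfies $d_u<0$, and $|d_u|\to\infty$ uniformly as $u\to0$;*

(ii) *$\gamma:=\nabla\sigma_1^Td^k/|d_u|$ lies in $[\eta u,5\eta u]$;*

(iii) *$\tilde d^k=0$.*

*Proof* All estimates are uniform as $u\to0$. Let $s_3=\frac14+O(u^2)$ be the slack of (20), and suppose that $\|\Phi\|<s_3$. Then each $\lambda_j'>-\frac13$, and $\lambda_3'<\frac13$. The second component of $\Phi$ then bounds $\lambda_1'$ and $\lambda_2'$ from above. So the first component is $1+O(u)$, a contradiction. Hence $\|\Phi\|\ge s_3>\epsilon$, and $\|\Phi\|^r\ge s_j$ for all $j$.

Now let $(d,\lambda)$ solve $\mathrm{SLE}(1,\tau)$ with $\tau\ge0$. Put $W_1=W$, $W_2=3W$, $\delta_j=\nabla\sigma_j^Td$ and $\hat\delta=\max\{|\delta_1|,|\delta_2|\}$. Then

$$
d_u=\frac{\delta_2-\delta_1}{2\eta u},\qquad d_v=\delta_1+2ud_u,\qquad \|d\|\le\frac{2\hat\delta}{\eta u}. \tag{21}
$$

With $b=(b_u,b_v)=\nabla f+H_kd+\lambda_3\nabla g_3$, the first equation of (2) gives

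$$
W_1\lambda_1=-\frac{b_u+2(1-\eta)ub_v}{2\eta u},\qquad W_2\lambda_2=\frac{b_u+2ub_v}{2\eta u}. \tag{22}
$$

Thus $|W_j\lambda_j|\le\|b\|/(\eta u)$. Since $\sigma_j<6\eta u^2$, the second equation of (2) gives $|\delta_j-\tau_j/W_j|\le6u\|b\|/(Wz_*)$.

Also, $\lambda_3=O(\tau_3+u\|d\|)$ and $\nabla g_3=O(u)$. Hence $\|b\|\le\sqrt2+(C+o(1))\|d\|+O(u\tau_3)$. By (21) and the choice of $W$,

$$
\Big|\delta_j-\frac{\tau_j}{W_j}\Big|\le\frac{\hat\delta}{100}+\frac{9u}{Wz_*}+O(u^2\tau_3),\quad j=1,2. \tag{23}
$$

First take $\tau=0$. Then $\hat\delta\le10u/(Wz_*)$, so $\|\bar d^k\|\le1/(65C)$ and $\|b-\nabla f\|\le\frac1{10}$. By (22),

$$
\bar\lambda_1^k\le-\frac1{4\eta Wu},\qquad \bar\lambda_2^k>0,\qquad \bar\lambda_3^k=O(u).
$$

So $\phi_2=\phi_3=0$ and $\phi_1\to-\infty$. Whatever the value of $\varphi_k$, (5) gives

$$
0\le\tau_2=\tau_3\le\tau_1,\qquad \tau_1\ge\min\{1,1/\overline\varepsilon\}\,|\phi_1|\to\infty.
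$$

Next take this $\tau$, and put $T=\tau_1/W$. By (23), $|\delta_j-\tau_j/W_j|\le T/50$. As $0\le\tau_2/W_2\le T/3$, we obtain

$$
0.98\,T\le\delta_1\le1.02\,T,\qquad 0.62\,T\le\delta_1-\delta_2\le1.04\,T.
$$

Now (i) follows from (21), and (ii) follows from $\gamma=2\eta u\,\delta_1/(\delta_1-\delta_2)$.

Finally, let $(\tilde d,\tilde\lambda)$ solve $\mathrm{SLE}(0,\tilde\tau)$, and suppose that $\|\tilde d\|\le\|d^k\|$. For $j=1,2$,

$$
s_j\tilde\lambda_j=\omega_k+z_j^k\big(g_j(x^k+d^k)+\nabla g_j^T\tilde d\big)\ge\|d^k\|^\xi-O(\|d^k\|^2).
$$

Since $s_j\le1$, $\xi>2$ and $\|d^k\|\to\infty$, this contradicts $W_1\tilde\lambda_1+W_2\tilde\lambda_2=(H_k\tilde d)_v\le C\|d^k\|$. So any computed correction is reset to zero. □

**Theorem 4** *Let the parameters of Algorithm A be arbitrary, with $\epsilon<\frac14$, and let $u_0$ be sufficiently small. From every $x^0\in\Omega$, Algorithm A generates an infinite sequence converging to the non-stationary point $0$ in each of the following cases:*

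(i) *the problem is (19), and the $H_k$ are any admissible matrices with $\|H_k\|\le C$, for example $H_k=E_2$;*

(ii) *the problem is (19)–(20) with $C=\max\{1,\underline\varepsilon\}$, the initial weights are equal, and $H_k$ is computed by the second derivative rule (52)–(55) of [1].*

*Proof* (i) Suppose that $x^k=(u,v)\in\Omega$ and $z_j^k\in[z_*,\overline\varepsilon]$. Write $\sigma=\sigma_1(x^k)$ and $\kappa=5\eta=\beta^2/25$. By Lemma 4, the search is along a straight line. With $h=t|d_u|$, the trial point has

$$
u^+=u-h,\qquad \sigma^+=\sigma+\gamma h-h^2.
$$

The objective is linear, and $\nabla f^Td^k=|d_u|(-1-2u+\gamma)<0$. The other constraints hold strictly whenever $\sigma^+>0$. So (4) is equivalent to $h<h_*$, where $h_*$ is the positive root of $\sigma+\gamma h-h^2$. By Lemma 4(ii),

$$
\max\{\gamma,\sqrt\sigma\}\le h_*\le\gamma+\sqrt\sigma\le(\kappa+\sqrt\kappa)u<u/4.
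$$

Since $|d_u|>h_*$, the unit step is rejected, and the accepted step satisfies $\beta h_*\le h<h_*$. In particular,

$$
\tfrac34u<u^+\le(1-\beta\eta)u. \tag{24}
$$

To show that $x^{k+1}\in\Omega$, we consider two cases.

*Case I*: $h>3\kappa u$. Then $\sigma^+<\kappa u^2-2\kappa uh\le\kappa(u^+)^2$.

*Case II*: $h\le3\kappa u$. Then $\sigma\le h_*^2\le h^2/\beta^2$, so

$$
\sigma^+\le\frac{h^2}{\beta^2}+\gamma h\le\frac{12\kappa^2u^2}{\beta^2}=\frac{12}{25}\kappa u^2<\kappa(u^+)^2.
$$

Also $\|d^k\|^2>\overline\varepsilon$, so $z^{k+1}=\overline\varepsilon e$. By induction, the iterates remain in $\Omega$, and they converge to $0$ by (24).

(ii) The rule of [1] takes either $H_k=E_2$, or the Lagrangian Hessian with the working set weights as multipliers, plus a multiple of $E_2$. That multiple lies in $[0,\underline\varepsilon]$ whenever this Hessian plus $\sum_j(z_j^k/s_j)\nabla g_j\nabla g_j^T$ is positive semidefinite.

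By the first part of Lemma 4, whose proof does not involve $H_k$, all three constraints are in the working set. Their weights are equal at $k=0$ by assumption, and afterwards because $z^k=\overline\varepsilon e$. Since $\nabla^2(g_1+g_2+g_3)=0$, the Lagrangian Hessian vanishes. Hence $\|H_k\|\le C$ at each step, and the induction in (i) applies. □

**Remark 3** (Analysis for the example) The search direction is almost tangent to the level curve of the redundant constraint. It crosses a short chord of the feasible set, whose length is proportional to the distance from the point of tangency. The iterates therefore never pass that point. Case (ii) includes the parameter values used in Section 5 of [1]. The second stopping rule used there is not triggered either, since $\bar\lambda_1^k\to-\infty$.

## 5 Conclusions

In this paper, the two standing assumptions of feasible PDIP QP-free algorithms have been examined. Isolatedness of the stationary points cannot be removed from the theory of Algorithm B for smooth problems, so a modification such as the one in [1] is necessary. Under LICQ, H1 and H2, it can be removed for affine or concave constraints and for analytic data.

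LICQ cannot be weakened to MFCQ for either algorithm. One redundant constraint suffices to make Algorithm B fail on a linear program and Algorithm A fail on a convex problem, in both cases from an open set of starting points.

## 6 Results and discussion

The examples depend on the parameters of the algorithms, and their constants have not been optimized. They are proved in exact arithmetic, and no claim is made about how often such failures occur in practice.

Three questions are left open. First, Theorem 1 gives particular starting points, and it is not known whether an open set can behave in the same way. Second, we do not know whether Algorithm A can fail on a linear program. Third, Theorem 4(ii) uses a concave constraint, and it would be of interest to have an example for the second derivative rule of [1] in which all functions are convex.
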